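# Replicator Encoders That Serve a Wide Range of High Resolutions Lose at Least a Quarter Bit per Unit

Claude

*Autonomous unpublished manuscript*

**A replicator network can be made a nearly optimal fixed-rate coder for any one number of quantization levels in its middle layer. A theorem shows what is lost when one encoder must serve every number of levels in a sufficiently wide range. At high resolution on an n-dimensional data manifold, an encoder with k ≤ n middle-layer units exceeds the Shannon–Zador rate for mean squared error by at least 0.254k bits somewhere in the range. The encoder need only be measurable, and the decoder may be redesigned for each number of levels. For k = n the bound is sharp, and a second theorem shows that the width of range needed does not depend on the dimension. For n = qk, with q a large integer and k ≥ q, a construction matches the bound to within a factor O(log q).**

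Hecht-Nielsen (1) showed that a replicator network whose middle-layer units have N-level stairstep activations can approach the best vector quantizer with the same number of codes. He also argued that, as N grows, optimal networks come to express their data in a natural coordinate system. The classical theory of companding (2) points the other way. A fixed smooth coordinate system followed by scalar quantization has cells that are nearly parallelepipeds, and such cells cost about a quarter of a bit per dimension (3). Lei, Hassani, and Saeedi Bidokhti (4) found that trained networks did no better than scalar quantization on Gaussian data.

The two accounts are compatible because the networks of (1) change with N. The classical argument linearizes the encoder within a cell, so it says nothing about encoders with structure at the scale of the cells. It also says nothing about the space-filling coordinates that arise when there are fewer units than dimensions. This report asks whether the result of (1) can be improved so that one coordinate system, however irregular, is optimal for many values of N. The same question arises when a learned coder changes its rate by changing only its step size (5).

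A *data manifold* is a smoothly embedded copy $\mathbb D\subset\mathbb R^m$ of $[0,1]^n$ with a smooth positive probability density $p$. Write

$$\|p\|=\Big(\int_{\mathbb D}p^{n/(n+2)}\Big)^{(n+2)/n},\qquad \lambda=(p/\|p\|)^{n/(n+2)} .$$

The probability density $\lambda$ is the one that the entropy coordinates of (1) make uniform.

An *encoder with $k$ units* is any Borel map $f:\mathbb D\to[0,1]^k$. The clipped inputs to the middle layer of a network of any size are an example. At *resolution* $N$, each component of $f(x)$ is quantized with thresholds $1/N,\dots,(N-1)/N$, which gives $N^k$ codes. Let $D_N(f)$ be the mean squared error of the best decoder for these codes. The *redundancy*, in nats, is

$$R_N(f)=k\ln N-\frac n2\ln\frac{n\|p\|}{2\pi e\,D_N(f)}. \tag{1}$$

The subtracted term is the Shannon–Zador rate. For optimal vector quantizers, the redundancy tends at high resolution to a constant of size $\frac12\ln n+O(1)$ (6). Put

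$$\beta=\tfrac12\ln(\pi e/6)\ \text{nats}=0.2546\ldots\ \text{bits}.$$

**Theorem 1.** *Given $k\le n$ and $\varepsilon>0$, there is a number $L=L(n,k,\varepsilon)$ with the following property. For every $n$-dimensional data manifold and all sufficiently large $N$, every encoder $f$ with $k$ units satisfies*

$$\max_{N\le N'\le LN}R_{N'}(f)\ \ge\ k\beta-\varepsilon .$$

*For $k>n$, the same statement holds with $1/\varepsilon$ on the right.*

The threshold for $N$ does not depend on $f$, so the encoder may be designed for the range in question. Thus, once $k$ exceeds a constant multiple of $\ln(2n)$, no increase in network size makes one encoder nearly optimal throughout a wide range of high resolutions.

The proof also gives a corollary for a single encoder with $k\le n$. If $\mu$ is the law of $f(X)$ when $X$ has density $\lambda$, and KL denotes relative entropy, then

$$\limsup_{N\to\infty}R_N(f)\ \ge\ k\beta+\mathrm{KL}(\mu\,\|\,\text{uniform}). \tag{2}$$

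Making $\lambda$ uniform, as entropy coordinates do, removes the second term. No choice of coordinates removes the first.

The case emphasized in (1) is $k=n$ with $n$ large. Here a different argument shows that the range need not grow with the dimension.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $L\ge4$, every data manifold of any dimension $n$, and all sufficiently large $N$ (depending on $L$ and the manifold), every encoder $f$ with $n$ units satisfies*

$$\max_{N\le N'\le LN}R_{N'}(f)\ \ge\ n\big[\beta-C(\ln L)^{-1/4}\big].$$

For large $n$ and $L$, the mean squared error is therefore at least about $\pi e/6\approx1.42$ times the optimum somewhere in the range. The next theorem limits how far these bounds can be raised. Its first part is the classical piecewise uniform construction.

**Theorem 3.** *There are absolute constants $C$ and $q_0$ such that the following hold on every $n$-dimensional data manifold.*

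*(a) For each $\varepsilon>0$, some encoder with $n$ units has $\limsup R_N\le n\beta+\varepsilon$.*

*(b) If $n=qk$ for integers $k\ge q\ge q_0$, some encoder with $k$ units has $\limsup R_N\le Ck\ln q$.*

The closest earlier lower bounds that I know are those for fixed smooth companders (2) and Ziv's theorem (7) on analog modulation at all noise levels, which concerns maps that raise the dimension. Serving several rates is not costly in itself, because Gaussian sources are successively refinable (8). The loss found here comes from the way the stairstep grids overlap.

Grids with neighboring values of $N$ act like randomly shifted copies of one another, so the encoder must tolerate additive uniform noise. At some scale its output law is nearly translation invariant. A sharp Khinchin inequality (9) then shows that, on average over scales, the encoder also tolerates Gaussian noise of the same variance. That noise carries $\beta$ more entropy per unit. For Theorem 2, the Khinchin inequality is replaced by the Markov type inequality for Hilbert space (10). Complete proofs are in (11–16).

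Hecht-Nielsen advised matching the number of units to the dimension of the manifold. In the present setting, too many units do give unbounded redundancy. Too few can be an advantage: for large $q$, the bound $Cn(\ln q)/q$ of Theorem 3(b) is far below the $n\beta$ that every encoder with $n$ units must pay. This comparison ignores network size. The best constant for $k<n$ remains undetermined, and no claim is made about entropy-coded outputs or about resolutions restricted to powers of two.

## REFERENCES AND NOTES

**1.** R. Hecht-Nielsen, *Science* **269**, 1860 (1995).

**2.** W. R. Bennett, *Bell Syst. Tech. J.* **27**, 446 (1948); A. Gersho, *IEEE Trans. Inf. Theory* **25**, 373 (1979); J. A. Bucklew, *ibid.* **27**, 207 (1981); T. Linder, R. Zamir, K. Zeger, *ibid.* **45**, 548 (1999).

**3.** H. Gish and J. N. Pierce, *IEEE Trans. Inf. Theory* **14**, 676 (1968).

**4.** E. Lei, H. Hassani, S. Saeedi Bidokhti, arXiv:2403.07320.

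**5.** T. Dumas, A. Roumy, C. Guillemot, "Autoencoder based image compression: Can the learning be quantization independent?" *Proc. IEEE ICASSP* (2018).

**6.** P. L. Zador, *IEEE Trans. Inf. Theory* **28**, 139 (1982). For manifolds, see P. M. Gruber, *Adv. Math.* **186**, 456 (2004).

**7.** J. Ziv, *IEEE Trans. Inf. Theory* **16**, 587 (1970).

**8.** W. H. R. Equitz and T. M. Cover, *ibid.* **37**, 269 (1991); A. No and T. Weissman, arXiv:1406.6730.

**9.** R. Latała and K. Oleszkiewicz, *Colloq. Math.* **68**, 197 (1995); G. Chasapis, K. Gurushankar, T. Tkocz, arXiv:2105.14079.

**10.** K. Ball, *Geom. Funct. Anal.* **2**, 137 (1992).

**11. From grids to noise.** Write $\alpha=k/n$ and $\operatorname{mmse}(Y|V)=E|Y-E[Y|V]|^2$. The noise $W$ is uniform on $[-\frac12,\frac12]^k$, and $G$ is centered Gaussian with the same covariance $I/12$. Noises are independent of everything else.

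Two standard facts are used. By Kirszbraun's theorem, a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant. By Schoenberg's theorem, every Hilbert space has a map $\Phi$ into the unit sphere of another with

$$|\Phi x-\Phi y|^2=2\big(1-e^{-|x-y|^2/2}\big).$$

This map is 1-Lipschitz. If $|\Phi x-\Phi y|\le\delta\le1$, then $|x-y|\le(1+O(\delta^2))|\Phi x-\Phi y|$.

**Lemma 1.** *Fix a data manifold, $k$, $L\ge4$, and $\gamma$, and put $A=ne^{2\gamma/n}/(2\pi e)$. Suppose that for an unbounded sequence of $N$ there are encoders $f_N$ with $R_{N'}(f_N)\le\gamma$ for all $N\le N'\le LN$. Then there are random pairs $(Y,U)$, depending on $N$, with $Y$ in a Hilbert space and $U\in[0,1]^k$, such that as $N\to\infty$*

$$\sup_y E\,e^{-|Y-y|^2/2\sigma^2}\le(1+o(1))(2\pi\sigma^2)^{n/2}, \tag{3}$$

$$\operatorname{mmse}(Y|U+sW)\le(A+o(1))s^{2\alpha}. \tag{4}$$

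*Equation 3 is uniform for $\sigma N^\alpha$ in compact subsets of $(0,\infty)$. Equation 4 is uniform over the admissible scales, meaning those with $2/L\le sN\le1/2$.*

*Proof.* Let $X$ have density $\lambda$. Extend $\ell=\lambda^{1/n}$ to a Lipschitz function on $\mathbb R^m$ bounded between positive constants. In the manner of Nash's spirals, set

$$\rho=N^{-\alpha}\ln N,\qquad J(x)=\rho\,\ell(x)\Phi(x/\rho),\qquad Y=J(X),\qquad U=f_N(X).$$

Then $|Y|=O(\rho)$, and

$$\rho\sqrt{\ell(x)\ell(x')}\,|\Phi(x/\rho)-\Phi(x'/\rho)|\le|Jx-Jx'|\le(\ell(x)+O(\rho))|x-x'|. \tag{5}$$

The hypothesis says that $D_{N'}\le A\|p\|N'^{-2\alpha}$. Because $\lambda\ell^2=p/\|p\|$, applying $J$ to the codewords gives

$$\operatorname{mmse}(Y\,|\,\text{code at resolution }N')\le(A+o(1))N'^{-2\alpha}. \tag{6}$$

To prove Eq. 3, put $r=N^{-\alpha}(\ln N)^{3/4}$. Points with $|Jx-y|>r$ contribute at most $e^{-r^2/2\sigma^2}=o(\sigma^n)$. Because $r=o(\rho)$, Eq. 5 shows that the remaining points of $\mathbb D$ lie within $O(r)$ of any one of them, say $x_0$. It also shows that they satisfy $|Jx-Jx'|\ge(1-o(1))\ell(x_0)|x-x'|$.

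Let $\Pi$ be projection onto the tangent plane at $x_0$, followed by multiplication by this factor $(1-o(1))\ell(x_0)$. The map $Jx\mapsto\Pi x$ is 1-Lipschitz on these points. Extending it to $y$ gives a point $y'$ with $|Jx-y|\ge|\Pi x-y'|$. The image under $\Pi$ of $\lambda$, restricted to these points, has density at most $1+o(1)$. A Gaussian integral now gives Eq. 3.

To prove Eq. 4, put $\eta=1/\ln N$. Let $\mathcal N$ consist of the $\lceil\sqrt N\rceil$ largest integers not exceeding $(1-\eta)/s$. They lie in $[N,LN]$, and each satisfies $N's=1-o(1)$. Let $\chi$ be the $\mathbb Z^k$-periodic indicator of the open cube of side $\eta$ centered at $(\frac12,\dots,\frac12)$. Let $Q_v$ be the cube of side $s$ centered at $v$. If $N'\in\mathcal N$ and $\chi(N'v)=1$, then $Q_v$ lies inside one cell of the $N'$-grid.

Let $\bar\chi(v)$ be the average of $\chi(N'v)$ over $N'\in\mathcal N$. Its mean on the unit cube is $\eta^k$. Distinct $a,a'\in\mathcal N$ have greatest common divisor $d\le\sqrt N$. In one variable, the covariance of $\chi(av)$ and $\chi(a'v)$ is therefore

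$$\sum_{j\ne0}\hat\chi(ja'/d)\,\hat\chi(-ja/d)=O(1/N),$$

since $|\hat\chi(j)|\le1/(\pi|j|)$. Taking products gives the same order in $k$ variables, so $\bar\chi$ has variance $O(N^{-1/2})$. By Chebyshev's inequality, the set

$$B=\{v\in[-1,2]^k:\ \bar\chi(v)<(1-\eta)\eta^k\}$$

has volume $O(N^{-1/3})$.

Put $V=U+sW$ and $\mathcal E(Q)=\min_yE[|Y-y|^2;\,U\in Q]$. Then $\operatorname{mmse}(Y|V)=s^{-k}\int\mathcal E(Q_v)\,dv$. Because $\mathcal E$ increases with $Q$, the contribution from $v\notin B$ is at most

$$\frac{s^{-k}}{(1-\eta)\eta^k}\int\bar\chi(v)\mathcal E(Q_v)\,dv\ \le\ \max_{N'\in\mathcal N}\frac{(sN')^{-k}}{1-\eta}\sum_{N'\text{-cells }Q}\mathcal E(Q).$$

By Eq. 6, this is at most $(A+o(1))s^{2\alpha}$.

The contribution from $B$ is $O(\rho^2)P(V\in B)$. Let $\hat X$ be the reconstruction at resolution $N$, and put $r_1=N^{-\alpha}\ln^2N$. Then $P(|X-\hat X|>r_1)=O(\ln^{-4}N)$. Each $Q_v$ meets at most $2^k$ cells of the $N$-grid, and every ball of radius $r_1$ has probability $O(r_1^n)$. Hence

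$$P(V\in B)\le O(\ln^{-4}N)+O(s^{-k}|B|\,r_1^n)=O(\ln^{-4}N).$$

The contribution from $B$ is thus $o(N^{-2\alpha})$. ∎

**12. Choosing a scale.** Equation 3 and the variational formula for relative entropy give a Shannon lower bound. For $\sigma$ as in Lemma 1 and any random variable $V$,

$$\operatorname{mmse}(Y|V)\le n\sigma^2\quad\Longrightarrow\quad I(Y;V)\ge-\tfrac n2\ln(2\pi e\sigma^2)-o(1). \tag{7}$$

Let $h(s)$ be the differential entropy of $U+sW$. We have $I(Y;U+sW)\le h(s)-k\ln s$. For admissible $s$, Eqs. 4 and 7 therefore give

$$-\gamma-o(1)\le h(s)\le k\ln(1+s)=o(1).$$

In particular, $\gamma\ge0$.

Suppose that $L\ge4b^b$ for an integer $b\ge2$, and let $\zeta$ be uniform on $\{0,\dots,b-1\}^k$. Up to translation, $sW+s\zeta$ has the law of $bsW$. There are $b+1$ admissible scales in geometric progression with ratio $b$. Among them is a consecutive pair $s,bs$ with

$$I(\zeta;\,U+sW+s\zeta)=h(bs)-h(s)\le\gamma/b+o(1). \tag{8}$$

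**13. Comparing uniform and Gaussian noise.** With $\operatorname{sinc}x=(\sin x)/x$, define on $\mathbb R^k$

$$c(\xi)=1-\prod_i\operatorname{sinc}^2\xi_i,\qquad g(\xi)=1-e^{-|\xi|^2/3},$$

and set $c(\infty)=g(\infty)=1$. Both functions are comparable to $\min(|\xi|^2,1)$, and $|c-g|=O(\min(|\xi|^4,1))$.

**Lemma 2.** *For $0<\alpha\le1$ there is a constant $C_1=C_1(k,\alpha)$ such that, for all $T>1$ and all $\xi$,*

$$\int_1^T\frac{g(\tau\xi)-c(\tau\xi)}{\tau^{2\alpha+1}}\,d\tau\le C_1\big[c(\xi)+T^{-2\alpha}c(T\xi)\big].$$

*Proof.* First we show that, for finite $\xi$, the integral over $(0,\infty)$ is nonpositive. For $\alpha<1$ this is a case of the inequalities in (9). A direct proof, using Haagerup's reduction as in (9), is short.

By scaling, take $|\xi|=1$. The weighted arithmetic–geometric mean inequality gives

$$\prod_i\operatorname{sinc}^2(\tau\xi_i)\le\sum_{\xi_i\neq0}\xi_i^2\,|\operatorname{sinc}(\tau\xi_i)|^{2/\xi_i^2}.$$

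It is therefore enough to show, for $a\ge2$, that

$$\int_0^\infty\big(e^{-ax^2/6}-|\operatorname{sinc}x|^a\big)x^{-2\alpha-1}dx\ge0 .$$

On $(0,\pi)$ we have $\ln\operatorname{sinc}x\le-x^2/6-x^4/180$. Comparing $x^{-2\alpha}$ with $\pi^{-2\alpha}$ reduces the claim to

$$\int_0^\pi e^{-ax^2/6}\big(1-e^{-ax^4/180}\big)\frac{dx}x\ \ge\ \int_\pi^\infty|\operatorname{sinc}x|^a\frac{dx}x .$$

On the left, substitute $y=ax^2/6$, keep only $y\le3$, and use $1-e^{-z}\ge0.65z$ for $0\le z\le0.9$. The result is at least $(0.065/a)\int_0^3ye^{-y}dy>0.052/a$. The right side is at most

$$\pi^{2-a}\int_\pi^\infty\frac{\sin^2x}{x^3}\,dx\le\frac{\pi^{2-a}}{4\pi^2}<\frac{0.051}a .$$

Here we used $\int_\pi^\infty x^{-3}\cos2x\,dx=\frac32\int_\pi^\infty x^{-4}\sin2x\,dx\ge0$. This proves the claim.

If $1/T\le|\xi|\le1$, the integral over $[1,T]$ is now bounded by the absolute values of the two omitted tails. These total $O(|\xi|^4+T^{-2\alpha})$. If $|\xi|>1$, the integral is $O(1)$ directly. If $|\xi|<1/T$, it is $O(T^{-2\alpha}|T\xi|^4)$. Each of these bounds implies the lemma. ∎

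**14. Proof of Theorem 1 and Eq. 2.** Fix $n$, $k$, and $\gamma$. Suppose that for every $L$ some data manifold satisfies the hypothesis of Lemma 1. We must show that $k\le n$ and $\gamma\ge k\beta$.

For each integer $b\ge2$, take $L=4b^b$. Choose $N\ge b$ so large that the error terms in Eqs. 3, 4, and 8 are at most $1/b$. In Eq. 3, require this whenever $1/b\le\sigma/s^\alpha\le b$ for some admissible $s$. For the rest of this note, $o(1)$ refers to $b\to\infty$.

*Near translation invariance.* Take $s$ from Eq. 8, and put $t=s\sqrt b$. Let $w$ and $\bar w$ be the densities of $U+sW$ and $U+sW+s\zeta$. The information in Eq. 8 is an average of relative entropies of translates of $w$ from $\bar w$. By Pinsker's inequality, some translate of $w$ is within $o(1)$ of $\bar w$ in $L^1$. Also, $\bar w$ is a mixture of uniform densities on cubes of side $t\sqrt b$. Therefore

$$\sup_{|u|\le b^{1/4}t}\|w(\cdot+u)-w\|_1=o(1). \tag{9}$$

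*A spectral formula.* Fix large numbers $T$ and $\Lambda$, and define

$$Z=\Phi\big(Y/(\Lambda t^\alpha)\big),\qquad F(v)=\sqrt{w(v)}\;E[Z\,|\,U+sW=v].$$

Then $|Z|=1$ and $|F|\le\sqrt w$. Let $\Xi$ be either $\tau tW$ or $\tau tG$, where $1\le\tau\le T$ and the noise is a fresh copy. Let $\kappa$ be the density of $\Xi$. Then

$$\operatorname{mmse}(Z|U+sW+\Xi)=1-\|F_\kappa\|_2^2,\qquad F_\kappa=\frac{(\sqrt w\,F)*\kappa}{\sqrt{w*\kappa}},$$

with $0/0=0$. The Cauchy–Schwarz inequality gives

$$|F_\kappa(v)-F*\kappa(v)|^2\le\int\kappa(u)\Big(\sqrt{w(v-u)}-\sqrt{w*\kappa(v)}\Big)^2du .$$

The integral of the right side over $v$ is at most $\int\kappa(u)\|w(\cdot-u)-w*\kappa\|_1du$, which is $o(1)$ by Eq. 9. Because $s/t\to0$, the laws of $\Xi$ and $sW+\Xi$ differ by $o(1)$ in total variation. Hence

$$\operatorname{mmse}(Z|U+\Xi)=1-\|F*\kappa\|_2^2+o(1).$$

Apply Plancherel's theorem, rescale frequencies by $t/2$, and place the missing mass $1-\|F\|_2^2$ at infinity. This gives a probability measure $\nu$ on $\mathbb R^k\cup\{\infty\}$ such that, uniformly for $1\le\tau\le T$,

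$$\operatorname{mmse}(Z|U+\tau tW)=\int c(\tau\xi)\,d\nu+o(1),$$

$$\operatorname{mmse}(Z|U+\tau tG)=\int g(\tau\xi)\,d\nu+o(1).$$

*Passing to Gaussian noise.* The scales $\tau t$ are admissible for large $b$, and $\Phi$ is 1-Lipschitz. Equation 4 therefore gives

$$\Lambda^2\int c(\tau\xi)\,d\nu\le A\tau^{2\alpha}+o(1).$$

If $\alpha\le1$, integrating Lemma 2 against $\nu$ yields

$$\Lambda^2\int_1^T\!\!\int g(\tau\xi)\,d\nu\,\frac{d\tau}{\tau^{2\alpha+1}}\le A\ln T+2C_1A+o(1).$$

Put $A'=A(1+3C_1/\ln T)$. For large $b$, some $\tau\in[1,T]$ then satisfies

$$\Lambda^2t^{2\alpha}\operatorname{mmse}(Z|U+\tau tG)\le A'(\tau t)^{2\alpha}=:n\sigma^2. \tag{10}$$

If $\alpha>1$, use instead $g(T\xi)\le T^2g(\xi)\le C_2T^2c(\xi)$, where $C_2$ depends only on $k$. Then Eq. 10 holds with $\tau=T$ and $A'=2C_2AT^{2-2\alpha}$.

*The entropy of the Gaussian noise.* Let $V=U+\tau tG$ and $\hat Z=E[Z|V]$, and let $\kappa$ be the density of $\tau tG$. By Eq. 10, the event

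$$\Omega=\{|Z-\hat Z|\le\Lambda^{-1/2},\ |G|\le\Lambda\}$$

has probability $1-O(1/\Lambda)$. Constants here may depend on $T$, but not on $\Lambda$ or $b$.

Within distance $\Lambda^{-1/2}$ of any point $z$, the inverse of $\Phi$ is Lipschitz with constant $\theta=1+O(1/\Lambda)$. Extend this inverse to $z$ and apply Eq. 3. For every $z$ we obtain

$$E\Big[e^{-\theta^2\Lambda^2t^{2\alpha}|Z-z|^2/2\sigma^2};\ |Z-z|\le\Lambda^{-1/2}\Big]\le(1+o(1))(2\pi\sigma^2)^{n/2}.$$

Define

$$\Theta=\frac{\exp(-\theta^2\Lambda^2t^{2\alpha}|Z-\hat Z|^2/2\sigma^2)}{\kappa(V-U)} .$$

The denominator cancels the conditional density of $V$ given $(Y,U)$. On $\Omega$, the vector $V$ lies in a fixed cube of volume $1+o(1)$. Integrating the preceding bound over that cube gives

$$E[\Theta;\Omega]\le(1+o(1))(2\pi\sigma^2)^{n/2}.$$

On the other hand, $-\ln\kappa(V-U)=\frac k2\ln(\pi\tau^2t^2/6)+6|G|^2$ and $E\,6|G|^2=k/2$. Together with Eq. 10, this gives

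$$E[\ln\Theta\,|\,\Omega]\ge-\tfrac n2+k\beta+k\ln(\tau t)-O(\Lambda^{-1/2}).$$

Apply Jensen's inequality conditionally on $\Omega$. The terms $k\ln(\tau t)$ cancel. Letting $b\to\infty$ and then $\Lambda\to\infty$ leaves

$$\tfrac n2\ln(2\pi eA'/n)\ge k\beta .$$

Finally let $T\to\infty$. If $k>n$, then $A'\to0$, a contradiction. If $k\le n$, then $A'\to A$ and $\gamma\ge k\beta$. This proves Theorem 1.

For Eq. 2, take any $\gamma>\limsup R_N(f)$ and use $f_N=f$, so that $U$ always has law $\mu$. Multiply $\Theta$ by $\psi(V)$, where $\psi$ is continuous, bounded between positive constants, and has integral 1 over the unit cube. The upper bound on $E[\Theta;\Omega]$ is unchanged. In the limit, the lower bound gains $\int\ln\psi\,d\mu$. The supremum of this quantity over $\psi$ is $\mathrm{KL}(\mu\|\text{uniform})$. ∎

**15. Proof of Theorem 2.** Suppose that the hypothesis of Lemma 1 holds with $k=n$ and $\gamma\le n\beta$. It suffices to prove $\gamma/n\ge\beta-O((\ln L)^{-1/4})$ with an absolute constant. Because $\gamma\ge0$, we may assume that $L$ is large. Let $b$ be the largest integer with $4b^b\le L$, and put $T=\lceil b^{1/3}\rceil$. In this note $o(1)$ refers to $N\to\infty$.

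Take $s$ from Eq. 8, and put $U'=U+sW$ and $V=U'+s\zeta$. For large $N$,

$$I(\zeta;V)\le n/b,\qquad \operatorname{mmse}(Y|V)\le(A+o(1))b^2s^2 .$$

Form a stationary Markov chain that starts with $(Y_0,U_0')$ distributed as $(Y,U')$. At step $j$, set $V_j=U'_{j-1}+s\zeta_j$ with a fresh $\zeta_j$. Then draw $(Y_j,U'_j)$ from the conditional law of $(Y,U')$ given $V=V_j$.

The transition operator $P$ is self-adjoint with spectrum in $[0,1]$. As in (10), the inequality $1-x^T\le T(1-x)$ gives

$$E|Y_T-Y_0|^2=2\langle Y,(1-P^T)Y\rangle\le2T\langle Y,(1-P)Y\rangle=2T\operatorname{mmse}(Y|V).$$

By Eq. 7,

$$I(Y_T;Y_0)\ge-\gamma-\tfrac n2\ln(2Tb^2)-n\ln s-o(1).$$

The residue $\omega=U_0'\bmod s$ is independent of $Y_0$ and is shared by all the $U'_j$ and $V_j$. Given $\omega$, the vector $V_T$ takes at most $(1/s+b+1)^n$ values. Data processing therefore gives

$$I(Y_T;Y_0)\le I(V_T;U_0'\,|\,\omega)\le-n\ln s-H(V_T|U_0')+o(1).$$

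Combining the two bounds,

$$\gamma\ge H(V_T|U_0')-\tfrac n2\ln(2Tb^2)-o(1). \tag{11}$$

It remains to bound this entropy. Write $V_j=U'_j+s\zeta_j'$, where $\zeta'_j\in\{0,\dots,b-1\}^n$. Given the past, $\zeta_j$ is uniform. Given the past including $V_j$, the law of $\zeta'_j$ has mean relative entropy $I(\zeta;V)\le n/b$ from the uniform law. Given $U'_0$, the vector $V_T$ is equivalent to

$$S=\sum_{j\le T}\zeta_j+\sum_{j<T}\big((b-1)\mathbf 1-\zeta_j'\big).$$

Let $\nu_0$ be the law of a sum of $2T-1$ independent variables uniform on $\{0,\dots,b-1\}$. By the chain rule and data processing, the conditional law of $S$ has mean relative entropy at most $Tn/b$ from $\nu_0^{\otimes n}$. Apply the chain rule again, now over coordinates, and then Pinsker's inequality. The law of $S_i$ given $(U'_0,S_1,\dots,S_{i-1})$ is within $\sqrt{T/b}$ of $\nu_0$ in total variation, on average over $i$ and the conditioning.

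Let $\nu_1$ be the law of the integer part of a sum of $2T-1$ independent variables uniform on $[0,b]$. It is a mixture of translates of $\nu_0$ by at most $2T$, so it is within $2T/b$ of $\nu_0$ in total variation. Its entropy is at least the differential entropy of the continuous sum.

For independent copies of a variable with finite entropy that satisfies a Poincaré inequality, the entropy of a sum of $M$ copies is within $O(1/M)$ of that of the Gaussian with the same variance [S. Artstein, K. Ball, F. Barthe, A. Naor, *Probab. Theory Relat. Fields* **129**, 381 (2004)]. Applied to the uniform law, this gives

$$H(\nu_1)\ge\beta+\tfrac12\ln(2Tb^2)-O(1/T).$$

All these discrete laws live on a common set of at most $2Tb$ points. Two laws on that set at total variation distance $\delta$ differ in entropy by at most $\delta\ln(2Tb)+h_2(\delta)$, where $h_2$ is the binary entropy. This bound is concave in $\delta$, and the average distance from $\nu_1$ is $O(b^{-1/3})$. Summing over coordinates gives

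$$H(V_T|U'_0)\ge n\big[\beta+\tfrac12\ln(2Tb^2)-O(b^{-1/3}\ln b)\big].$$

Substitute this in Eq. 11. Because $\ln L=O(b\ln b)$, the error per coordinate is $O((\ln L)^{-1/4})$. ∎

**16. Proof of Theorem 3.**

*Reduction to the cube.* Fix $\delta>0$. Cut $\mathbb D$ into small pieces on which the embedding is nearly affine and $\lambda$ is nearly constant. Flatten each piece to a parallelepiped and scale it by the local value of $\lambda^{1/n}$. The total volume is then nearly 1. Slice the parallelepipeds by a much finer cubic grid, shrink the slices slightly, and place them in separate cells of a grid in $[0,1)^n$.

This gives a map $\Psi$ with finitely many pieces, whose images are at positive distances from one another. On each piece, $\Psi$ multiplies distances by $(1\pm\delta)\lambda^{1/n}$. It carries $\lambda$ to a density at most $1+O_n(\delta)$.

Let $f_0$ be an encoder for the uniform cube, with decoders whose errors exceed any fixed positive level with probability $o(N^{-2\alpha})$. Use the encoder $f_0\circ\Psi$. To decode, select the image piece nearest to the codeword and apply a Kirszbraun extension of $\Psi^{-1}$ from that piece. Wrong selections contribute $o(N^{-2\alpha})$ to the distortion. Because $p=\|p\|\lambda^{1+2/n}$, the limiting redundancy increases by at most $O_n(\delta)$.

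Taking $f_0$ to be the identity, with distortion $n/(12N^2)$, proves (a).

*Nested partitions.* For (b), divide the units into groups of sizes $k_0\in[q,2q)$. Give each group $d=qk_0$ coordinates of the cube. Put $\Delta=\sqrt d\ln d$ and $r_j=\sqrt d\,e^{-j\Delta/d}$, and let $v_d$ be the volume of the unit ball. All implied constants below are absolute, except in estimates as $N\to\infty$.

We construct successively finer partitions $\mathcal P_j$ of $[0,1)^d$, starting with the trivial one. Each cell of $\mathcal P_j$ will lie in a ball of radius $r_j$, and for all large $j$ we will have

$$|\mathcal P_j|\le M_j:=e^{C_3\Delta}/(v_dr_j^d). \tag{12}$$

For large $d$ and $a>1$, a ball of radius $a$ can be covered by at most $d^3a^d$ unit balls [C. A. Rogers, *Mathematika* **10**, 157 (1963)]. Cover a ball of radius $r_j$ by balls of radius $(1-1/d)r_{j+1}$, enlarge these to radius $r_{j+1}$, and repeat for $H=\lceil4\sqrt d\rceil$ steps. The result is a tree with at most $Ke^{i\Delta}$ nodes at depth $i\le H$, where $K=(3d^3)^H=e^{O(\Delta)}$.

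The partitions are built $H$ levels at a time. Put $r=r_j$ and $r'=r_{j+H}$, so that $r'\le r/d^4$. Suppose that a cell $Q\in\mathcal P_j$ is a union of dyadic cubes of side $a\in(r/2d^2,r/d^2]$. Subdivide it into dyadic cubes with side in $(r'/2d^2,r'/d^2]$. Each small cube will follow its center down a tree, and the enlargement by $(1-1/d)^{-1}$ keeps the whole cube inside each ball on the path. The small cubes that pass through one node form one cell.

Two trees are used for $Q$. Put $i_0=\lceil\ln(2K)/\Delta\rceil=O(1)$ and $r_*=(1-1/d)r_{j+i_0}$. Centers within $r_*$ of the center of the ball containing $Q$ wait for $i_0$ levels and then use a tree for the smaller concentric ball. This tree has at most $\frac12e^{H\Delta}$ leaves at level $j+H$. All other centers use a randomly rotated tree for the whole ball.

A leaf of the second tree can be used only if its center lies within $r'$ of $Q$, on a concentric sphere of radius at least $r_*-r'$. The $r'$-neighborhood of $Q$ is covered by $|Q|/a^d$ cubes of side $a+2r'$. A sphere meets each such cube in area at most the surface area of the cube, which is at most $4da^{d-1}$. The leaf is thus used with probability at most

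$$\frac{4|Q|}{a\,v_d(r_*-r')^{d-1}}\le\frac{e^{O(\Delta)}|Q|}{v_dr^d}.$$

For each $Q$, choose a rotation that uses no more leaves than this bound gives on average. The numbers $\theta_j=|\mathcal P_j|v_dr_j^d$ then satisfy

$$\theta_{j+H}\le\tfrac12\theta_j+e^{O(\Delta)},\qquad \theta_{j+i}\le2K\theta_j\quad(0\le i\le H)$$

whenever $j$ is a multiple of $H$. Equation 12 follows for all $j$ at least some $j_1$.

*The encoder.* Assign to the cells nested subintervals of $[0,1]$ whose lengths equal their volumes. The intervals of a uniformly distributed point shrink to a uniformly distributed number. Deal the binary digits of this number in rotation to the $k_0$ units. The output is uniform on $[0,1]^{k_0}$, and dyadic cubes of side $2^{-i}$ correspond to dyadic intervals of length $2^{-ik_0}$.

A cell of the $N$-grid crosses a boundary of these dyadic cubes with probability at most $k_02^i/N$. For $j\ge j_1$, a dyadic interval crosses an endpoint belonging to $\mathcal P_j$ with probability at most $M_j2^{-ik_0}$. Put $z_j=k_0M_j^{1/k_0}/N$. If $z_j\le1$, choose $2^i$ between $M_j^{1/k_0}z_j^{-1/2}$ and twice that number. It follows that the code fails to determine the cell of $\mathcal P_j$ with probability at most $3\sqrt{z_j}$. For $z_j>1$ this bound is trivial.

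Let $j^*\ge j_1$ be the first level at which the code fails. Then $P(z_{j^*}\le z)\le3\sqrt z$ for every $z>0$. Because $\alpha=1/q\le1/5$,

$$E\,z_{j^*}^{-2\alpha}\le\frac{9^{2\alpha}}{1-4\alpha}=e^{O(\alpha)}.$$

If $j^*>j_1$, decode to the center of the ball at level $j^*-1$, projected onto the cube. Otherwise decode to any point of the cube. The latter event has probability $O(N^{-1/2})=o(N^{-2\alpha})$, and so does an error above any fixed positive level. Apart from this negligible event, the distortion of the group is at most

$$E\,r_{j^*-1}^2=e^{O(\Delta/d)}\,v_d^{-2/d}\,(k_0/N)^{2\alpha}\,E\,z_{j^*}^{-2\alpha}\le\frac d{2\pi e}\,N^{-2\alpha}\,e^{O((\ln q)/q)} .$$

The last step uses Stirling's formula and $q^2\le d<2q^2$. Summing over the groups and substituting in Eq. 1 gives $\limsup R_N=O(n(\ln q)/q)=O(k\ln q)$. The reduction to the cube completes the proof. ∎
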